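\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label=(\alph*),itemsep=0pt}

\begin{document}

\title{Affine Equivariant Modal Clustering:\\ Climbing the Cluster Tree without Choosing a Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cluster tree of a density commutes with linear changes of variables, but the partition by gradient lines does not. The known correspondence between the two therefore rests on a choice of metric. We construct a flow up the cluster tree that needs no such choice. It is computed from finitely many derivatives of the density at the current point, it commutes with affine maps, and it acts separately on independent blocks of variables. In any dimension, four derivatives suffice to define it for almost every smooth positive density, and $2m$ suffice for every mixture of $m$ normal distributions. If the density is also Morse and vanishes at infinity, the flow takes almost every point to a mode, and under a moment condition the resulting partition has a consistent and equivariant estimator. In dimension at least two, these results are sharp in two respects. For $m\ge2$, no affine equivariant ascent rule covers all mixtures of $m$ normals with fewer than $2m$ derivatives. And no affine equivariant ascent rule based on finitely many derivatives commutes with any diffeomorphism that is not affine.

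\medskip\noindent
{\em Keywords and phrases:} clustering; cluster tree; gradient flow; affine equivariance; normal mixtures; geometric invariant theory
\end{abstract}

\section{\uppercase{Introduction}}

The wish for a clustering that does not depend on how the variables are scaled or linearly combined is an old one. It motivated the criteria of Friedman and Rubin \cite{FR} in the 1960's, it is one of the attractions of fitting normal mixtures, and it has guided algorithms for learning such mixtures \cite{BV}. The two classical nonparametric definitions of a cluster stand on opposite sides of this requirement.

\paragraph{Level sets and gradient lines}
Hartigan \cite{H} takes as clusters the connected components of the upper level sets of the density. These form the cluster tree, which commutes with every invertible affine map but is not a partition. Fukunaga and Hostetler \cite{FH} group the points whose gradient lines end at the same mode. This gives a partition \cite{C15}, whose estimation is well studied \cite{AMP,AQ3}, but a gradient presupposes an inner product.

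Arias-Castro and Qiao \cite{AQ1,AQ2} connect the two definitions. They project each level set onto a slightly higher one and recover the gradient flow in the limit. The inner product enters their construction through the projection, and it always matters: for every Morse density with several modes in dimension two or more, some linear change of variables alters the partition (Proposition~\ref{prp:euclid}). This raises the question we study. Can one climb the cluster tree, looking only at the density around the current point, without being handed a metric?

\paragraph{Metrics derived from the density}
The usual remedy is to sphere the data or to choose a full bandwidth matrix \cite{CD}. This gives up locality, since the way a cluster is split then depends on mass located elsewhere. For a normal mixture, the modal EM iteration \cite{CP,LRL,C19} is affine equivariant, but it is defined through the mixture components.

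Optimization offers two local and equivariant directions: that of Newton, and the affine normal of the level set \cite{CCY,NSY}. Neither provides a strict ascent in general where the level set has zero Gaussian curvature, and the algorithm of \cite{NSY} includes a Euclidean fallback. Replacing the eigenvalues of the Hessian with their absolute values, possibly smoothed \cite{B,D}, brings back an inner product. We are not aware of an earlier local and affine equivariant ascent for general multimodal densities.

\paragraph{Contribution}
We define a covariance matrix $\Sigma_f(x)$ from the derivatives of $\log f$ of orders $2$ to $k$ at $x$, and we follow the field $\Sigma_f\nabla\log f$. Under a nondegeneracy condition, this flow is affine equivariant and respects independence (Theorem~\ref{thm:rule}), and for Morse densities it relates to the cluster tree as the gradient flow does (Theorem~\ref{thm:tree}). The condition holds with $k=4$ for almost every density, and with $k=2m$ for all mixtures of $m$ normals (Theorem~\ref{thm:type}). In dimension at least two, some densities have to be left out, and the order $2m$ cannot be lowered for $m\ge2$ (Theorem~\ref{thm:order}). Nor can the affine group be enlarged, for rules of finite order (Theorem~\ref{thm:group}). Estimation is treated in Section~\ref{sec:finer}.

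The device behind $\Sigma_f$, which is to minimize the norm of a tensor over changes of basis, is due to Kempf and Ness \cite{KN}, and our criterion for the existence of a minimum is a form of the Hilbert--Mumford criterion \cite{MFK}. Similar minimizations have been applied to higher derivatives in mesh adaptation \cite{M} and harmonic analysis \cite{G}, and they arise in likelihood theory \cite{AKRS}. We prove the few facts that we need from that theory.

\paragraph{Setting}
As in \cite{AQ1,C15}, we work mostly at the level of the population. A \emph{density} is a positive, infinitely differentiable probability density $f$ on $\R^d$, and we write $u=\log f$. We call it \emph{Morse} if it tends to zero at infinity and its critical points are nondegenerate. The standard normal density on the line is $\phi$.

\section{\uppercase{Moving up the cluster tree: ascent rules}}

For $t>0$, let $\cU_t=\{f\ge t\}$ and $\cL_t=\{f=t\}$. A \emph{cluster} is a connected component of some $\cU_t$.

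An \emph{ascent rule} on a class $\cF$ of densities, possibly of various dimensions, assigns to each $f\in\cF$ a vector field $V_f$ such that
\begin{equation}\label{ascent}
V_f(x)^\top\nabla f(x)>0\quad\text{whenever }\nabla f(x)\ne0.
\end{equation}
No continuity is required. We consider the following properties.

\begin{itemize}[itemsep=0pt]
\item The rule is \emph{local} if $V_f(x)=V_g(x)$ whenever $f=g$ near $x$. It has \emph{order $k$} if $V_f(x)=V_g(x)$ whenever $f$ and $g$ have the same derivatives of orders $0,\dots,k$ at $x$.

\item For a smooth diffeomorphism $\psi$ of $\R^d$, let $\psi^*f=(f\circ\psi)\,|\det D\psi|$, which is the density of $\psi^{-1}(X)$ when $X$ has density $f$. The rule \emph{commutes with $\psi$} if $f\in\cF$ is equivalent to $\psi^*f\in\cF$, and for such $f$ and all $x$,
\begin{equation}\label{equiv}
D\psi(x)\,V_{\psi^*f}(x)=V_f(\psi(x)).
\end{equation}
It is \emph{affine equivariant} if it commutes with all invertible affine maps.

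\item The rule is \emph{separable} if, for $f,g\in\cF$, the density $(f\otimes g)(x,y)=f(x)g(y)$ is in $\cF$ and $V_{f\otimes g}(x,y)=(V_f(x),V_g(y))$.
\end{itemize}

The rule $\nabla\log f$ of Fukunaga and Hostetler has order one, is separable, and commutes with rigid motions. Applying it to the variables $Ax$ amounts to following $S\nabla\log f$ with $S=(A^\top A)^{-1}$.

\begin{prp}\label{prp:euclid}
Let $d\ge2$ and let $f$ be a Morse density with at least two modes. For each mode, there is a positive definite matrix $S$ such that the basins of attraction of that mode under $\nabla\log f$ and under $S\nabla\log f$ differ by a set of positive probability.
\end{prp}

\section{\uppercase{Clustering via a local covariance: the affine flow}}

Fix an integer $k\ge2$. For a symmetric $j$-linear form $T$ on $\R^d$ and a positive definite matrix $\Sigma$, let
\[
\|T\|_\Sigma^2=\sum T_{a_1\cdots a_j}\,T_{b_1\cdots b_j}\,\Sigma_{a_1b_1}\cdots\Sigma_{a_jb_j}.
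\]
If $\Sigma=AA^\top$, this is the sum of the squared entries of $T$ in the basis formed by the columns of $A$. We write $T[v]$ for $T(v,\dots,v)$, and $T[v,\cdot]$ for the form obtained by fixing one argument at $v$. Define
\begin{equation}\label{Phi}
\Phi_x(\Sigma)=\sum_{j=2}^k\frac1{j!}\,\|D^ju(x)\|_\Sigma^2-\log\det\Sigma .
\end{equation}
Thinking of $\Sigma$ as the shape of a window around $x$, the last term favors a large window, while the sum penalizes the departure of $\log f$ from linearity inside it.

We say that $f$ is of \emph{type $k$ at $x$} if
\begin{enumerate}[label=(T\arabic*)]
\item $\Phi_x$ has exactly one minimizer among positive definite matrices;
\item $D^2u(x)$ is negative definite on the subspace $\cN=\{v: D^ju(x)[v,\cdot]=0\text{ for }3\le j\le k\}$.
\end{enumerate}
We say that $f$ is of \emph{type $k$} if this holds at every point. Typically $\cN=\{0\}$, and (T2) is then void. Its role is to make the class closed under products. The minimizer in (T1) is denoted $\Sigma_f(x)$, and the \emph{affine flow} of order $k$ is the flow of
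\begin{equation}\label{V}
V_f(x)=\Sigma_f(x)\,\nabla\log f(x).
\end{equation}

For example, if $f$ is normal with mean $\mu$ and covariance $S$, then up to a constant $\Phi_x(\Sigma)=\sum_i(s_i^2/2-\log s_i)$, where the $s_i$ are the eigenvalues of $S^{-1}\Sigma$. Hence $\Sigma_f(x)=S$ and $V_f(x)=\mu-x$, so that each point travels straight to the mode.

Where the Hessian is indefinite, the higher derivatives are essential. The form $x_1x_2$ is preserved by all the maps $(x_1,x_2)\mapsto(cx_1,x_2/c)$, while no inner product is, so that this form cannot single out a metric.

\section{\uppercase{Relating the cluster tree and the affine flow}}

\subsection{The affine flow follows the cluster tree}

\begin{thm}\label{thm:rule}
On the class of densities of type $k$, \eqref{V} is an ascent rule of order $k$ which is affine equivariant and separable. The field $V_f$ is smooth, and $V_f=V_g$ on any open set where $f/g$ is constant.
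\end{thm}

The links between level sets and gradient lines established in \cite{AQ1} carry over.

\begin{thm}\label{thm:tree}
Let $f$ be a Morse density of type $k$.
\begin{enumerate}
\item Every trajectory of the affine flow converges to a critical point, and never leaves a cluster that it has entered. The basins of attraction of the modes are open and cover $\R^d$ up to a null set.
\item If $0<t<s<\max f$ and $[t,s]$ contains no critical value, following the trajectories gives a diffeomorphism from $\cL_t$ onto $\cL_s$.
\item Suppose $\nabla f(x)\ne0$, and let $y_\eta$ be a point of $\cL_{f(x)+\eta}$ closest to $x$ in the Mahalanobis distance given by $\Sigma_f(x)$. Then $(y_\eta-x)/\eta\to V_f(x)/(V_f(x)^\top\nabla f(x))$ as $\eta\downarrow0$.
\end{enumerate}
\end{thm}

We call the partition in (a) the \emph{affine partition}. It commutes with affine maps, and the way it splits a cluster depends only on the shape of the density near that cluster. In some models it is explicit.

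\begin{cor}\label{cor:models}
\leavevmode
\begin{enumerate}
\item Let $X=AZ+b$, where $A$ is invertible and $Z$ consists of independent blocks with Morse densities of type $k$. The basins for $X$ are the images under $z\mapsto Az+b$ of the products of basins for the blocks. In particular, appending independent normal noise and then mixing the variables linearly does not change the cluster labels.
\item Let $f$ be a Morse mixture of normals with means $\mu_1,\dots,\mu_m$ and common covariance $S$, and let $k\ge2m$. The basin containing $x$ depends only on the linear discriminants $(\mu_i-\mu_1)^\top S^{-1}x$. If $m=2$ and there are two modes, the basins are half-spaces, and if moreover the weights are equal, they are those of the Bayes classifier.
\end{enumerate}
\end{cor}

\begin{rem}
No form of sphering reproduces the affine partition. Let $g$ be an even, bimodal mixture of two normals of unit variance. Suppose that a density $f$ on the plane is proportional to $g(x_1)\phi(x_2)$ near one bimodal cluster, and to a translate of $g(x_1)\phi(x_1+x_2)$ near another. The affine flow of order four cuts each of these clusters along a vertical segment. On the two segments, $\nabla f$ is parallel to $(0,1)$ and to $(1,1)$, respectively. For $S\nabla f$ to be tangent to both, we would need $S_{12}=0$ and $S_{11}+S_{12}=0$, which is impossible for a positive definite $S$.
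\end{rem}

\subsection{The densities that it covers}

\begin{thm}\label{thm:type}
The following hold in every dimension.
\begin{enumerate}
\item Let $f$ be any density. For Lebesgue almost every polynomial $P$ of degree at most four, the density proportional to $f(x)\exp\big(P(x)e^{-\|x\|^2}\big)$ is of type $k$ for all $k\ge4$. It is also Morse if $f$ vanishes at infinity.
\item Every mixture of $m$ normal densities, with arbitrary weights, means and covariance matrices, is of type $k$ for all $k\ge2m$.
\item If $f$ is real analytic and vanishes at infinity, and $t>0$, then for all $k$ large enough $f$ is of type $k$ at every point of $\cU_t$.
\end{enumerate}
\end{thm}

Part (a) is what we mean by `almost every density'. Part (b) does not follow from it, since the mixtures with a given number of components form a very thin class.

\subsection{What cannot be improved}

The next two results apply to all ascent rules, whether or not they are continuous, separable, or derived from a metric.

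\begin{thm}\label{thm:order}
Consider an affine equivariant ascent rule on a class $\cF$ of densities on $\R^d$, with $d\ge2$.
\begin{enumerate}
\item If $\cF$ contains all Morse densities, the rule is not local.
\item If $m\ge2$ and $\cF$ contains all mixtures of $m$ normals with a common covariance, the rule does not have order $2m-1$. When $d\ge3$, it is enough that $\cF$ contain those that are Morse.
\item If $d\ge3$ and $\cF$ contains even one mixture of two normals with a common covariance, unequal positive weights, and means at Mahalanobis distance greater than $2$, the rule does not have order three.
\end{enumerate}
\end{thm}

Thus, for $d,m\ge2$, the least order of an affine equivariant ascent rule on the mixtures of $m$ normals is exactly $2m$. The Newton direction has order two and the affine normal has order three. By (c), no equivariant modification of either that uses the same derivatives can ascend everywhere on these simple mixtures.

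The cluster tree commutes with all diffeomorphisms of constant Jacobian, so one could hope for more than affine equivariance. For rules of finite order there is nothing more.

\begin{thm}\label{thm:group}
Consider an affine equivariant ascent rule of finite order on a nonempty class of densities on $\R^d$, with $d\ge2$. Every diffeomorphism with which it commutes is affine.
\end{thm}

\section{\uppercase{Discussion}}

For most densities, then, the Euclidean metric can be dispensed with when turning the cluster tree into a partition by a local rule. The affine structure of the space is enough, and the price is paid in derivatives. Given an estimate of the density, the method is as follows.
\begin{enumerate}[label=\arabic*.]
\item At the current point, minimize \eqref{Phi}. Every stationary point is a global minimum (Lemma~\ref{lem:convex}).
\item Move along \eqref{V}, and group the points that reach the same mode.
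\end{enumerate}

We do not claim that the affine partition is the only one with these properties. The weights $1/j!$ in \eqref{Phi} could be replaced with other positive numbers, and outside special models the partition may depend on them and on $k$. Unlike the gradient lines, it may also change when $f$ is replaced with an increasing function of $f$, as it uses the heights of the level sets and not only their shapes.

Two questions remain. Theorem~\ref{thm:order} concerns classes that contain normal mixtures, and it does not determine the least order needed if one only asks to cover almost every density. And the estimator of Section~\ref{sec:finer} relies on $k$ estimated derivatives, so that we expect it to converge more slowly than mean shift. We do not know how much of that loss is unavoidable.

\section{\uppercase{Proofs}}

\subsection{Preliminaries}

We fix $x$, write $T_j=D^ju(x)$ and $\Phi=\Phi_x$, and regard (T1) and (T2) as conditions on $(T_2,\dots,T_k)$.

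A \emph{geodesic} is a curve $t\mapsto Ae^{t\Lambda}A^\top$, with $A$ invertible and $\Lambda\ne0$ symmetric. Any two positive definite matrices lie on a geodesic. Write $\Lambda=O\diag(\lambda_1,\dots,\lambda_d)O^\top$ with $O$ orthogonal, and express the $T_j$ in the basis formed by the columns of $AO$. Then
\begin{equation}\label{geo}
\Phi(Ae^{t\Lambda}A^\top)=\sum_{j=2}^k\frac1{j!}\sum_{i_1,\dots,i_j}(T_j)_{i_1\cdots i_j}^2\,e^{t(\lambda_{i_1}+\cdots+\lambda_{i_j})}-t\sum_i\lambda_i-\log\det(AA^\top).
\end{equation}
We call $\lambda_{i_1}+\cdots+\lambda_{i_j}$ the \emph{weight} of the entry $(T_j)_{i_1\cdots i_j}$, and also of the monomial $h_{i_1}\cdots h_{i_j}$.

\begin{lem}\label{lem:convex}
The function $\Phi$ is convex along geodesics, so that its stationary points are global minimizers. If its second derivative along a geodesic vanishes at some point, then all the nonzero entries in \eqref{geo} have weight zero, and $\Phi$ is affine along the entire geodesic.
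\end{lem}

\begin{proof}
Differentiate \eqref{geo} twice.
\end{proof}

\begin{lem}\label{lem:open}
The set of $(T_2,\dots,T_k)$ satisfying (T1) and (T2) is open, and the minimizer of $\Phi$ is a smooth function on that set.
\end{lem}

\begin{proof}
At a unique minimizer, the Hessian of $\Phi$ is positive definite. Otherwise, by Lemma~\ref{lem:convex}, $\Phi$ would be affine, and hence constant, along a geodesic through the minimizer. By the implicit function theorem, nearby tensors admit a stationary point with positive definite Hessian, which depends smoothly on them. By convexity along the geodesics through that point, it is the only minimizer.

Condition (T2) fails when some unit vector $v$ satisfies $T_2[v]\ge0$ and $T_j[v,\cdot]=0$ for $3\le j\le k$. This is a closed condition because the sphere is compact.
\end{proof}

\begin{lem}\label{lem:HM}
Suppose that, for every orthonormal basis and every $\lambda\ne0$ with $\sum_i\lambda_i\ge0$, some nonzero entry of some $T_j$ has positive weight. Then (T1) holds.
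\end{lem}

\begin{proof}
By \eqref{geo}, $\Phi(e^{t\Lambda})\to\infty$ as $t\to\infty$ for every symmetric $\Lambda\ne0$. This comes from the linear term if $\tr\Lambda<0$, and from an exponential term otherwise.

We claim that $\{\Phi\le\Phi(I)\}$ is compact. If not, it contains matrices $e^{t_n\Lambda_n}$ with $t_n\to\infty$, $\|\Lambda_n\|=1$ and $\Lambda_n\to\Lambda$. By convexity, $\Phi(e^{t\Lambda_n})\le\Phi(I)$ for $0\le t\le t_n$. Hence $\Phi(e^{t\Lambda})\le\Phi(I)$ for all $t\ge0$, a contradiction.

The set of minimizers is therefore nonempty and compact. If it had two points, $\Phi$ would be constant on the geodesic segment between them, and then on the entire geodesic by Lemma~\ref{lem:convex}, which contradicts compactness.
\end{proof}

\begin{lem}\label{lem:line}
Suppose that $T_2[v]<0$ for every $v\ne0$ such that $T_j[v]=0$ for all $3\le j\le k$. Then (T1) and (T2) hold.
\end{lem}

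\begin{proof}
Condition (T2) is immediate. In Lemma~\ref{lem:HM}, some $\lambda_i$ is positive. If $v$ is the corresponding basis vector, one of $T_2[v],\dots,T_k[v]$ is nonzero, and $T_j[v]$ is an entry of weight $j\lambda_i>0$.
\end{proof}

The following is due to Kalai, Moitra and Valiant \cite{KMV}. They bound the number of zeros when the variances are distinct. The form given here follows, because sign changes survive a small perturbation of the variances.

\begin{lem}\label{lem:KMV}
A linear combination of $r$ univariate normal densities changes sign at most $2r-2$ times.
\end{lem}

\subsection{Proof of Proposition~\ref{prp:euclid}}

Let $B_S$ be the basin of the given mode under $S\nabla u$, and suppose that all the $B_S$ agree up to null sets. As they are open, they have the same closure $F$, which is invariant in both time directions under each of the corresponding local flows.

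The set $F$ has nonempty interior, and it misses the basin of another mode under $\nabla u$. Its boundary thus disconnects $\R^d$, and so is uncountable since $d\ge2$. There are countably many critical points, so we can take $x\in\partial F$ with $\nabla u(x)\ne0$.

The vectors $S\nabla u(x)$ fill an open half-space. Choose $S_1,\dots,S_d$ for which they form a basis. Starting from $x$ and following these $d$ flows in turn, for times $t_1,\dots,t_d$, defines a map which is a local diffeomorphism at $(t_1,\dots,t_d)=0$ and takes its values in $F$. Then $x$ is interior to $F$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:rule}}

Since $\Sigma_f$ is positive definite, \eqref{ascent} holds. The vector $V_f(x)$ depends only on the derivatives of $u$ of orders $1,\dots,k$ at $x$, and it does so smoothly by Lemma~\ref{lem:open}.

\emph{Equivariance.}
Let $\psi(x)=Ax+b$. The objective \eqref{Phi} for $\psi^*f$ at $x$ equals $\Phi_{\psi(x)}(A\Sigma A^\top)$ plus a constant. Hence (T1) is preserved, with $\Sigma_{\psi^*f}(x)=A^{-1}\Sigma_f(\psi(x))A^{-\top}$. Condition (T2) does not involve a basis. As the gradient of $\log\psi^*f$ is $A^\top\nabla u(\psi(x))$, we obtain \eqref{equiv}.

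\emph{Separability.}
Let $f$ and $g$ be of type $k$ at $x$ and $y$, with tensors $T_j'$ and $T_j''$, and subspaces $\cN'$ and $\cN''$ in (T2). Write $H'$ and $H''$ for the matrices of $T_2'$ and $T_2''$. By equivariance we may assume that $\Sigma_f(x)$ and $\Sigma_g(y)$ are identity matrices. The tensors of $f\otimes g$ are given by $T_j[(h',h'')]=T_j'[h']+T_j''[h'']$. Thus $\cN=\cN'\times\cN''$, and (T2) holds. It remains to show that $I$ is the only minimizer of $\Phi$.

The derivative of $\Phi$ at $I$ in the direction $\Lambda$ is $\tr(\Lambda(M-I))$, where
\[
M_{ab}=\sum_{j=2}^k\frac1{(j-1)!}\,\big\langle T_j[e_a,\cdot],\,T_j[e_b,\cdot]\big\rangle .
\]
If $a$ and $b$ belong to different blocks, the two tensors in the inner product have disjoint supports, because $j\ge2$. The diagonal blocks of $M$ are the corresponding matrices for $f$ and $g$, which are identities by stationarity. So $M=I$, and $I$ is a minimizer.

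Suppose that $e^\Lambda$ is another minimizer. Then $\Phi(e^{t\Lambda})$ is constant on $[0,1]$. By Lemma~\ref{lem:convex}, the polynomials $P_j(h)=T_j[h]$ contain only monomials of weight zero in an eigenbasis of $\Lambda$, so that $\nabla P_j(h)^\top\Lambda h=0$ for all $h$. In block form, this reads
\begin{equation}\label{blocks}
\nabla P_j'(h')^\top(\Lambda'h'+Bh'')+\nabla P_j''(h'')^\top(B^\top h'+\Lambda''h'')=0,
\qquad
\Lambda=\begin{pmatrix}\Lambda'&B\\B^\top&\Lambda''\end{pmatrix}.
\end{equation}
Taking $h''=0$ shows that $e^{t\Lambda'}$ preserves every $P_j'$. The objective of $f$ is then affine along $e^{t\Lambda'}$ with a minimum at $t=0$, hence constant, and (T1) forces $\Lambda'=0$. Likewise $\Lambda''=0$.

For $j\ge3$, the two remaining terms of \eqref{blocks} have different degrees in $h'$, so that each one vanishes. This says that the columns of $B$ lie in $\cN'$ and its rows lie in $\cN''$. For $j=2$, \eqref{blocks} gives $H'B+BH''=0$, and therefore
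\[
\tr(B^\top H'B)+\tr(BH''B^\top)=0.
\]
By (T2), both terms are negative unless $B=0$. Hence $\Lambda=0$.

\subsection{Proofs of Theorem~\ref{thm:tree} and Corollary~\ref{cor:models}}

Given Theorem~\ref{thm:rule}, the arguments are the classical ones for gradient flows.

(a) The density does not decrease along a trajectory. After entering a cluster at level $t$, the trajectory is a connected subset of $\cU_t$, and so stays in that cluster. As $\cU_t$ is compact, the trajectory is defined for all positive times. Its limit set is connected and, by \eqref{ascent} and LaSalle's principle, consists of critical points. There are finitely many of those in $\cU_t$, so the trajectory converges.

At a critical point $p$, we have $DV_f(p)=\Sigma H$, where $\Sigma=\Sigma_f(p)$ and $H=D^2u(p)$. This matrix is similar to $\Sigma^{1/2}H\Sigma^{1/2}$, so its eigenvalues are real and have the same signs as those of $H$. A mode is thus asymptotically stable, and its basin is open. By the stable manifold theorem \cite[Ch 9]{T}, the basin of any other critical point is a countable union of submanifolds of dimension less than $d$. There are countably many such points.

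(b) The field $V_f/(V_f^\top\nabla f)$ is smooth near the compact set $\{t\le f\le s\}$, and $f$ increases at unit rate along it. Its flow at time $s-t$ maps $\cL_t$ smoothly to $\cL_s$, and the reverse flow provides the inverse.

(c) Since $\nabla f(x)\ne0$, we have $\|y_\eta-x\|=O(\eta)$. The Lagrange condition gives $y_\eta-x=c_\eta\Sigma_f(x)\nabla f(y_\eta)$ for a scalar $c_\eta$, and a Taylor expansion gives $\eta=\nabla f(x)^\top(y_\eta-x)+O(\eta^2)$. Hence $c_\eta/\eta\to1/(\nabla f(x)^\top\Sigma_f(x)\nabla f(x))$, and the claim follows.

\medskip
Part (a) of the corollary follows from separability and equivariance. For part (b), the map $x\mapsto S^{-1/2}(x-\mu_1)$ turns $f$ into the product of a mixture of $m$ normals on the span of the vectors $S^{-1/2}(\mu_i-\mu_1)$ and a standard normal density on its orthogonal complement. Both factors are Morse, and both are of type $k$ by Theorem~\ref{thm:type}(b), proved below. The component of $x$ in the span is determined by the discriminants, so part (a) applies. When $m=2$ the span is a line, on which the basins are the two sides of the antimode. With equal weights, the antimode is the midpoint of the means.

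\subsection{Proof of Theorem~\ref{thm:type}}

(a) Consider the space of $4$-jets, meaning the lists of derivatives of $u$ of orders $0,\dots,4$ at a point. We define three semialgebraic subsets:
\begin{itemize}[itemsep=0pt]
\item $\cZ_1$, where the hypothesis of Lemma~\ref{lem:HM} fails for $k=4$;
\item $\cZ_2$, where $T_3[v,\cdot]=0$ and $T_4[v,\cdot]=0$ for some unit vector $v$;
\item $\cZ_3$, where the gradient vanishes and the Hessian is singular.
\end{itemize}
A density whose jets avoid $\cZ=\cZ_1\cup\cZ_2\cup\cZ_3$ is of type $k$ for all $k\ge4$, and its critical points are nondegenerate.

\emph{Claim: $\cZ$ has codimension at least $d+1$.}
This is clear for $\cZ_3$. In $\cZ_2$, each $v$ imposes at least $2d$ independent linear conditions, and $v$ ranges over a set of dimension $d-1$.

For $\cZ_1$, take a basis and a vector $\lambda$ for which all the entries of positive weight vanish. If the $\lambda_i$ are all equal, then $T_2$, $T_3$ and $T_4$ vanish, which amounts to at least $3d$ conditions. Otherwise we subtract from the $\lambda_i$ their mean, which creates no new entry of positive weight. After reordering the basis, we may therefore assume that
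\[
\lambda_1\ge\cdots\ge\lambda_d,\qquad\lambda_1>0,\qquad\textstyle\sum_i\lambda_i=0.
\]
Let $p$ be the number of $i$ with $\lambda_i>0$, and let $l\ge p$ be the number with $\lambda_i>-\lambda_1$. The positive $\lambda_i$ add up to at most $p\lambda_1$, and the negative ones to at most $-(d-l)\lambda_1$. Hence $l+p\ge d$, and equality implies $\lambda_d=-\lambda_1$.

The following monomials are distinct and have positive weight:
\[
\begin{array}{lll}
\text{monomial}&\text{indices}&\text{number}\\\hline
h_1^2h_ih_j& i\le j\le l& l(l+1)/2\\
h_1h_ih_j& i\le j\le l,\ i\le p\quad& pl-p(p-1)/2\\
h_ih_j& i\le j\le p& p(p+1)/2\\
h_ih_j^3& i<j\le p& p(p-1)/2
\end{array}
\]
Their total number is $(l+p)(l+p+1)/2$. If $l+p=d$, the monomial $h_1^3h_d$ has positive weight and is not on the list. In all cases, more than $d(d+1)/2$ distinct entries vanish in the given basis. The orthonormal bases form a manifold of dimension $d(d-1)/2$, and there are finitely many sets of monomials. The codimension of $\cZ_1$ thus exceeds $d(d+1)/2-d(d-1)/2=d$, which proves the claim.

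For each $x$, the map sending $P$ to the $4$-jet of $u+Pe^{-\|\cdot\|^2}$ at $x$ is an affine bijection from the polynomials of degree at most four onto the space of jets. Its inverse $\Psi(x,\cdot)$ is jointly smooth in $x$ and the jet. The polynomials for which the jet falls in $\cZ$ at some point form the set $\Psi(\R^d\times\cZ)$. By the claim, this is the smooth image of finitely many manifolds of dimension less than that of the space of polynomials, so it is a null set. Finally, $Pe^{-\|\cdot\|^2}$ is bounded, so that the perturbed function is integrable, and it vanishes at infinity if $f$ does.

\medskip
(b) We apply Lemma~\ref{lem:line}. Suppose that $v\ne0$ and $D^ju(x)[v]=0$ for $3\le j\le2m$. Along the line through $x$ with direction $v$,
\begin{equation}\label{mgf}
\frac{f(x+tv)}{f(x)}=\sum_{i=1}^m\pi_i\,e^{a_it+b_it^2/2}=e^{a_0t+b_0t^2/2}+O(t^{2m+1}),\qquad t\to0,
\end{equation}
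for some probability vector $(\pi_i)$ and real numbers $a_i,b_i$, where $b_0=D^2u(x)[v]$.

Multiply \eqref{mgf} by $e^{ct^2/2}$, with $c$ so large that all the $b_i+c$ are positive. We obtain moment generating functions, and conclude that the distributions
\[
\sum_{i=1}^m\pi_i\,N(a_i,b_i+c)\qquad\text{and}\qquad N(a_0,b_0+c)
\]
have the same moments of orders $0,\dots,2m$. We now argue as in \cite{KMV}. By Lemma~\ref{lem:KMV}, the difference $\delta$ of their densities changes sign at most $2m$ times. There is thus a nonzero polynomial $Q$ of degree at most $2m$ with $Q\delta\ge0$. As $\int Q\delta=0$, we must have $\delta=0$.

The remainder in \eqref{mgf} is therefore identically zero. Since $f(x+tv)\to0$ as $t\to\pm\infty$, it follows that $b_0<0$.

\medskip
(c) Let $E_k$ be the set of pairs $(x,v)$ with $x\in\cU_t$, $\|v\|=1$, $D^2u(x)[v]\ge0$, and $D^ju(x)[v]=0$ for $3\le j\le k$. These sets are compact and decreasing. At a point of their intersection, the analytic function $s\mapsto u(x+sv)$ would be a convex polynomial of degree at most two, whereas it tends to $-\infty$ in both directions. So $E_k$ is empty for $k$ large, and Lemma~\ref{lem:line} applies.

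\subsection{Proof of Theorem~\ref{thm:order}}

All three parts rest on one observation. Let $N$ be a nilpotent matrix and let $\psi_t(y)=x+e^{tN}(y-x)$, an affine map with Jacobian one. Suppose that the rule is local and $f\circ\psi_t=f$ near $x$, or that the rule has order $k$ and $f\circ\psi_t$ agrees with $f$ to order $k$ at $x$. If this holds for all $t$, then \eqref{equiv} gives $e^{tN}V_f(x)=V_f(x)$, and so
\begin{equation}\label{kill}
NV_f(x)=0.
\end{equation}
In each case below, $a=\nabla u(x)$ is nonzero and \eqref{kill} implies $a^\top V_f(x)=0$, which contradicts \eqref{ascent}.

(a) Take a Morse density such that $u$ is affine and nonconstant near some point $x$, and let $N=ea^\top$, where $e\ne0$ is orthogonal to $a$.

(b) By Gauss--Hermite quadrature, there is a random variable $\xi$ with $m$ values whose moments up to order $2m-1$ are those of the standard normal. For $\alpha\in\R$ and $\beta\ge0$, let
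\[
g(z)\propto e^{-z^2/2}\;\mathbb{E}\exp\big((\alpha+\sqrt{1+\beta}\,\xi)z\big).
\]
This is a mixture of $m$ normals of unit variance, and
\begin{equation}\label{flat}
\log g(z)=\log g(0)+\alpha z+\beta z^2/2+O(z^{2m}).
\end{equation}
Let $f=g\otimes\phi\otimes\cdots\otimes\phi$.

First take $\alpha=\beta=0$ and $x=e_2$. Then $a=-e_2$, and the Taylor polynomial of $u$ of degree $2m-1$ at $x$ does not involve the first variable. It is therefore preserved by $e^{tN}$ with $N=e_1a^\top$. This proves the first statement.

When $d\ge3$, take instead $\beta>0$ and $\alpha\ne0$. Changing $\alpha$ adds a constant to $(\log g)'$, so $f$ is Morse for almost every $\alpha$ by Sard's theorem. Let $x=ye_2$ with $y=\alpha/\sqrt\beta$. At this point the derivatives of $u$ of orders $3,\dots,2m-1$ vanish, while
\[
a=\alpha e_1-ye_2,\qquad H=D^2u(x)=\diag(\beta,-1,\dots,-1).
\]
The vector $w=H^{-1}a=(\alpha/\beta)e_1+ye_2$ satisfies $a^\top w=0$. Define
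\[
N=e_3a^\top+we_3^\top.
\]
Its range is spanned by $e_3$ and $w$, with $Ne_3=w$ and $Nw=0$, so that $N^3=0$. Also, $a^\top N=0$, and $HN=ae_3^\top-e_3a^\top$ is antisymmetric. Hence $e^{tN}$ preserves both $a^\top h$ and $h^\top Hh$, and \eqref{kill} holds. As $e_3$ and $w$ are linearly independent, $a^\top V_f(x)=0$.

(c) After an affine map, $f=g\otimes\phi\otimes\cdots\otimes\phi$ with
\[
\log g(z)=-z^2/2+\log\cosh(\mu z+c)+\text{const},\qquad\mu>1,\quad c\ne0.
\]
At $z=-c/\mu$, the first three derivatives of $\log g$ are $c/\mu$, $\mu^2-1$ and $0$. After a translation, \eqref{flat} thus holds with $m=2$, $\alpha\ne0$ and $\beta>0$, and the preceding argument applies.

\subsection{Proof of Theorem~\ref{thm:group}}

The diffeomorphisms with which the rule commutes form a group $\Gamma$ that contains the affine maps. Suppose that it contains another map. Let $k\ge1$ be an order for the rule. After a translation, there is $f$ in the class with $a=\nabla u(0)\ne0$. Put $v=V_f(0)$, so that $a^\top v>0$.

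Let $\Gamma_1$ be the subgroup of those $\chi\in\Gamma$ with $\chi(0)=0$ and $D\chi(0)=I$. It is stable under conjugation by invertible matrices. For every $\psi\in\Gamma$ and $x\in\R^d$, it contains the map
\begin{equation}\label{normalize}
h\mapsto D\psi(x)^{-1}\big(\psi(x+h)-\psi(x)\big).
\end{equation}

\emph{Claim: the elements of $\Gamma_1$ have Jacobian one.}
Otherwise, by \eqref{normalize}, some $\chi\in\Gamma_1$ is such that the gradient $b$ of $\log\det D\chi$ at $0$ is nonzero. Replacing $\chi$ with $A^{-1}\circ\chi\circ A$ replaces $b$ with $A^\top b$, so we may assume that $b=-2a$. The gradient of $\log\chi^*f$ at $0$ is then $-a$, while $V_{\chi^*f}(0)=v$ by \eqref{equiv}. This contradicts \eqref{ascent}.

\emph{Claim: any smooth map $\theta$ defined near $0$, fixing $0$ and with Jacobian one, agrees to order $k$ at $0$ with an element of $\Gamma$ with Jacobian one.}
For $j\ge2$, let $W_j$ be the space of divergence-free vector fields whose components are homogeneous polynomials of degree $j$. Let $G_j$ be the set of homogeneous fields $P$ of degree $j$ such that $\chi(h)=h+P(h)+O(\|h\|^{j+1})$ for some $\chi\in\Gamma_1$. By the first claim, $G_j\subset W_j$.

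Composing and inverting maps shows that $G_j$ is an additive group. It is stable under conjugation by invertible matrices, and conjugation by a dilation multiplies $P$ by an arbitrary positive number. So $G_j$ is an invariant linear subspace of $W_j$. Now $W_j$ is an irreducible representation of the linear group. Indeed, by Pieri's rule \cite[Sec 15.3]{FuH}, the space of homogeneous fields of degree $j$ has exactly two irreducible summands, one of which is the kernel of the divergence. Therefore $G_j$ is either $\{0\}$ or $W_j$.

Since $\Gamma$ contains a map that is not affine, \eqref{normalize} gives $G_2\ne\{0\}$, and so $G_2=W_2$. Suppose that $G_j=W_j$. Take $\chi,\rho\in\Gamma_1$ corresponding to $P(h)=h_2^2e_1\in G_2$ and $Q(h)=h_1^je_2\in G_j$. A Taylor expansion gives
\[
(\rho\circ\chi)^{-1}\circ\chi\circ\rho\,(h)=h+2h_1^jh_2\,e_1-jh_1^{j-1}h_2^2\,e_2+O(\|h\|^{j+2}).
\]
Thus $G_{j+1}\ne\{0\}$, and by induction $G_j=W_j$ for all $j$.

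The linear map $D\theta(0)$ agrees with $\theta$ to order one. If $\chi\in\Gamma$ has Jacobian one and agrees with $\theta$ to order $j-1$, then $\chi^{-1}\circ\theta\,(h)=h+P(h)+O(\|h\|^{j+1})$ with $P\in W_j=G_j$. Composing $\chi$ with the corresponding element of $\Gamma_1$ gives agreement to order $j$. This proves the claim.

\medskip
To conclude, choose positively oriented local coordinates $y$ centered at $0$, with $y_1=u-u(0)$. In these coordinates, Lebesgue measure has a smooth positive density $q$. Replacing $y_2$ with $\int_0^{y_2}q(y_1,s,y_3,\dots,y_d)\,ds$, we may assume that $q=1$. Let $\theta$ be the map that adds $y_1$ to $y_2$ and leaves the other coordinates unchanged. It has Jacobian one, it preserves $f$, and $D\theta(0)=I+ea^\top$ for some $e\ne0$.

Let $\chi\in\Gamma$ be given by the second claim. Then $\chi^*f=f\circ\chi$ agrees with $f$ to order $k$ at $0$, so that $V_{\chi^*f}(0)=v$. By \eqref{equiv}, $(I+ea^\top)v=v$. Hence $a^\top v=0$, a contradiction.

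\section{\uppercase{Finer results}}\label{sec:finer}

We now show that the affine partition is stable under perturbations of the density, and can be estimated. The perturbed densities are not assumed to be Morse or of type $k$. Their affine flow is understood on the open set where they are of type $k$.

\begin{thm}\label{thm:stable}
Let $f$ be a Morse density of type $k$, and let $f_n$ be densities whose derivatives of orders $0,\dots,k$ converge to those of $f$ uniformly on compact sets. For each mode $p$ of $f$, there are modes $p_n$ of $f_n$ (for $n$ large) with $p_n\to p$ and the following property. If $K$ is a compact subset of the basin of $p$, then for $n$ large enough the affine flow of $f_n$ takes every point of $K$ to $p_n$.
\end{thm}

\begin{proof}
Let $B$ be a closed ball centered at $p$ on which the Hessian of $f$ is negative definite, and fix $s$ with $\max_{\partial B}f<s<f(p)$. For $n$ large, $f_n$ is strictly concave on $B$ and has exactly one critical point $p_n$ there. This point is a mode, and $p_n\to p$.

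Take $t>0$ such that $K\cup B\subset\cU_t$. By Lemma~\ref{lem:open} and compactness, $f_n$ is of type $k$ on $\cU_{t/2}$ for $n$ large, and $V_{f_n}\to V_f$ uniformly on that set.

The set $W=B\cap\{f>s\}$ is an open neighborhood of $p$ which is forward invariant for $V_f$. As $K$ is compact, there is a time $\tau$ at which the flow of $V_f$ has carried $K$ to a compact subset of $W$. These trajectories stay in $\cU_t$, and $V_f$ is Lipschitz on bounded sets. By Gr\"onwall's inequality, for $n$ large the trajectories of $V_{f_n}$ started in $K$ stay in $\cU_{t/2}$ up to time $\tau$, and are in $W$ at that time.

For $n$ large, $\inf_Wf_n>\max_{\partial B}f_n$. Since $f_n$ does not decrease along these trajectories, they remain in $B$ after time $\tau$. By LaSalle's principle they converge to $p_n$.
\end{proof}

By Theorem~\ref{thm:tree}(a), finitely many such sets $K$ cover all but an arbitrarily small fraction of the population. The probability under $f$ of the points that $f_n$ assigns wrongly, or fails to assign, therefore tends to zero.

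Let $X_1,X_2,\dots$ be independent with density $f$, and let $S_n$ be the sample covariance matrix of the first $n>d$ of them. Writing $\phi_M$ for the centered normal density with covariance $M$, define
\[
\hat f_n(x)=\frac1n\sum_{i=1}^n\phi_{h_n^2S_n}(x-X_i).
\]

\begin{thm}\label{thm:consistent}
Let $f$ be a Morse density of type $k$ with finite second moments. Suppose that the deterministic bandwidths satisfy $h_n\to0$ and $nh_n^{d+2k}/\log n\to\infty$. Then, almost surely, the conclusion of Theorem~\ref{thm:stable} holds with $f_n=\hat f_n$. Moreover, for each $n>d$, the grouping of the sample by the affine flow of $\hat f_n$ is unchanged when an invertible affine map is applied to the data.
\end{thm}

\begin{proof}
Applying an affine map $\psi^{-1}$ to the data turns $\hat f_n$ into $\psi^*\hat f_n$. The last statement thus follows from the equivariance in Theorem~\ref{thm:rule}, whose proof is pointwise.

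Almost surely, $S_n$ eventually belongs to a fixed compact convex set $\mathcal M$ of positive definite matrices. Fix a closed ball $K$ and a multi-index $\nu$ with $|\nu|\le k$, and write $h=h_n$. It suffices to show that, almost surely, the average of the variables
\[
Y_i(x,M)=\partial^\nu\phi_{h^2M}(x-X_i)
\]
converges to $\partial^\nu f(x)$ uniformly over $K\times\mathcal M$.

The mean of $Y_i$ is $\partial^\nu(f*\phi_{h^2M})(x)$. Split $f$ into a smooth compactly supported function and an integrable function that vanishes near $K$. The first part contributes $\partial^\nu f(x)+o(1)$ and the second contributes $o(1)$, both uniformly.

Since $f$ is bounded, $|Y_i|\le Ch^{-d-k}$ and $\operatorname{Var}(Y_i)\le Ch^{-d-2k}$. By Bernstein's inequality, for $0<\varepsilon<1$ and each $(x,M)$, the average differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2nh^{d+2k})$. This is smaller than any power of $1/n$ for $n$ large. The $Y_i$ are Lipschitz in $(x,M)$ with constant $Ch^{-d-k-1}$, which is at most a power of $n$. A union bound over a net of polynomial size and the Borel--Cantelli lemma complete the proof.
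\end{proof}

\end{document}
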